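# Transformers Provably Learn a Class of Teacher Models: A Short Proof with Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Even for one-layer transformers, convergence proofs for gradient descent tend to be long. Zhang, Zhao, Gu and Cao (2026) showed that a one-layer transformer with position-only attention recovers a bilinear teacher, with parameter errors $\Theta(T^{-1/2})$ and excess loss $\Theta(T^{-1})$ after $T$ steps. We give a short, self-contained proof of this theorem. It treats the identity, ReLU and Leaky ReLU activations together, and it needs weaker conditions on the step size and the sequence length $D$. The argument rests on one residual that never changes sign and on two potentials, one for each direction of the estimate. It also corrects the dependence on $D$: the excess loss has order $KD^2/(\eta T)$, where $KD^4/(\eta T)$ was stated. The published upper bounds therefore hold in a stronger form, while the published lower bounds hold only if their constants may depend on $D$.

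## 1 Introduction

Transformers (Vaswani et al., 2017) are now standard models for language and vision. An attention layer must learn both where to look and what to do with what it finds. These two tasks are coupled through a softmax, which makes the training dynamics hard to analyze.

Several works have carried out such an analysis for particular tasks. Jelassi et al. (2022) showed that a vision transformer with positional attention learns the spatial structure of its data. Wang et al. (2024) proved that gradient descent solves the sparse token selection task of Sanford et al. (2023), by reducing training to a recursion in two scalars. Zhang et al. (2026) extended this reduction to a class of teachers that includes convolution with average pooling and graph convolution, and they obtained two-sided rates. Theirs is the only proof of that result we know. It confines the scale of the value matrix to a narrow band around a moving, non-monotone equilibrium and follows it through three phases. This takes seventeen lemmas and twelve auxiliary ones, many of them proved separately for each activation.

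We observe that the band is unnecessary. Both scalar updates can be written in terms of the residual on the target tokens, and it is enough to know that this residual stays non-negative. Our contributions are the following.

- We prove the main theorem of Zhang et al. (2026), with matching bounds for the attention scores, the value matrix and the loss. The proof consists of five short lemmas and one classical Gaussian integral, and it works directly in discrete time.
- We determine the sharp dependence on $D$. The parameter errors are smaller than the published ones by a factor $D$, and the loss by a factor $D^2$. Appendix C locates the discrepancy.
- We allow step sizes up to $K/(2D)$, in place of $\mathcal O(M^{-1}D^{-5/2})$.

## 2 Problem setup

This section recalls the models of Zhang et al. (2026). For an input $X\in\mathbb R^{d\times D}$, the teacher is
$$f^*(X)=\sigma(V^*XS^*).$$
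Here $V^*\in\mathbb R^{M\times d}$ has rows $v_1^{*\top},\dots,v_M^{*\top}$. The $i$-th column of $S^*\in\mathbb R^{D\times D}$ is $s_i^*=\mathbf 1_{G^i}/K$, where $G^i\subseteq[D]$ is an arbitrary set of $K$ target positions. The activation $\sigma(y)=\max\{y,\kappa y\}$, with $\kappa\in[0,1]$, acts entrywise. It is ReLU for $\kappa=0$, the identity for $\kappa=1$, and Leaky ReLU in between.

Taking $G^i$ to be the pooling group of $i$ gives a convolution layer with average pooling. Closed neighborhoods in a regular graph give a graph convolution layer. A single set shared by all $i$ gives sparse token selection, or a group sparse linear predictor when $K=M=1$.

**One-layer transformer.** Let $P\in\mathbb R^{D\times D}$ be an orthogonal matrix of positional encodings, and let $\mathcal S$ be the column-wise softmax. The student has parameters $W_V\in\mathbb R^{M\times d}$ and $W_{KQ}\in\mathbb R^{D\times D}$, and computes
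$$\mathrm{TF}(X;W_V;W_{KQ})=\sigma(W_VXS),\qquad S=\mathcal S\big(P^\top W_{KQ}P/\sqrt D\big).$$

## 3 Main results

Let $X$ have independent standard Gaussian entries. The label is $Y=f^*(X)+\mathcal E$, where the noise $\mathcal E$ is centered, square integrable and independent of $X$. The population loss and its optimal value are
$$\mathcal L(W_V;W_{KQ})=\tfrac12\,\mathbb E\|Y-\mathrm{TF}(X;W_V;W_{KQ})\|_F^2,\qquad \mathcal L_{\rm opt}=\tfrac12\,\mathbb E\|\mathcal E\|_F^2 .$$
Both matrices start at zero and are updated simultaneously:
$$W_V^{(t+1)}=W_V^{(t)}-\eta\nabla_{W_V}\mathcal L,\qquad W_{KQ}^{(t+1)}=W_{KQ}^{(t)}-\eta\nabla_{W_{KQ}}\mathcal L .$$
Gradients are computed by the chain rule under the expectation. The first step needs a value for $\sigma'(0)$, and we allow any value in $(0,1]$. With $\sigma'(0)=0$ the iterates would never move.

**Theorem 3.1.** *Suppose that $D\ge 2K$, $\ 0<\|V^*\|_F^2\le K^2(D-K)$ and $0<\eta\le K/(2D)$. There is $T^*=\Theta\big(\frac{KD^2}{\eta\|V^*\|_F^2}\big)$ such that the following hold for every $T\ge T^*$. All implied constants are absolute.*

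1. *The attention scores satisfy*
$$\|S^{(T)}-S^*\|_F=\Theta\bigg(\frac{D^{3/2}}{\|V^*\|_F\sqrt{\eta T}}\bigg).$$
2. *The value matrix satisfies*
$$\|W_V^{(T)}-V^*\|_F=\Theta\bigg(D\sqrt{\frac K{\eta T}}\bigg).$$
3. *The excess loss satisfies*
$$\mathcal L\big(W_V^{(T)};W_{KQ}^{(T)}\big)-\mathcal L_{\rm opt}=\Theta\bigg(\frac{KD^2}{\eta T}\bigg).$$

Appendix D contains the proof. For comparison, Theorem 3.1 of Zhang et al. (2026) assumes $D\ge\Omega(\mathrm{poly}(M,K))$ and $\eta\le\mathcal O(M^{-1}D^{-5/2})$, and its proof normalizes the rows of $V^*$ to unit length. For such teachers we need only $D\ge M+2K$ and $\eta\le K/(2D)$, so our hypotheses are weaker. Some bound on the scale of $V^*$ is necessary in either theorem (Appendix C).

Their statement has the same order of $T^*$, with $D^{5/2},D^2,D^4$ where ours has $D^{3/2},D,D^2$. Theorem 3.1 therefore implies all three of their upper bounds, as well as their two-sided rates in $T$, $\eta$, $K$ and $\|V^*\|_F$. It also shows that their lower bounds are false with constants independent of $D$. The lower bounds above are the correct replacements.

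## 4 Proof sketch of Theorem 3.1

We describe the argument for the identity activation. The other activations only replace two coefficients equal to $1$ by numbers in $[1/2,1]$.

**Step 1. Two scalars and one sign.** Throughout training $W_V=cV^*$, and in every column the target logits exceed the others by a common gap $z$. Let $\mu$ be the attention mass on the targets, and let $\delta=1-\mu$. The residual on the targets is $r=1-c\mu$. A one-step computation shows that $r\ge0$ is preserved, and this makes $z$ increasing.

**Step 2. Two potentials.** Put $N=K(D-K)^2/(\eta\|V^*\|_F^2)$. After $N$ steps, the potential $\delta^{-2}-e^{-z}$ gains at least $1/(64N)$ per step, so $\delta=\mathcal O(\sqrt{N/T})$. For the reverse bound we subtract a multiple of $c^2$ from $z$. In the increment of this difference, $r$ has a negative coefficient and can be dropped. What remains gives $\delta=\Omega(\sqrt{N/T})$.

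**Step 3. The three errors.** Once $\delta$ is small, the equilibrium that attracts $c$ is decreasing. Hence $c$ is at least its current equilibrium, up to an exponentially small error. Together with $c\mu\le1$, this expresses all three errors in terms of $\delta$.

## 5 Conclusions and limitations

One sign condition and two potentials suffice to show that position-only attention learns a bilinear teacher, and they give the sharp order in every parameter. Like the original proof, ours uses Gaussian inputs, the population loss, zero initialization and target sets of equal size. These assumptions produce the two-scalar reduction, and we do not know how to proceed without it. We have not optimized the constants or revisited the out-of-distribution theorem of Zhang et al. (2026).

## A Notation

We write $\mathbf 1_G$ for the indicator vector of $G\subseteq[D]$, and $\bar G$ for the complement of $G$. Within a single step we drop the time index, write $x^+$ for the next value of $x$, and put $\Delta x=x^+-x$. The constants of the problem are
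$$\gamma=\frac{1+\kappa^2}2\in\Big[\frac12,1\Big],\qquad \beta=\frac{(1-\kappa)^2}{2\pi\gamma}\in\Big[0,\frac1\pi\Big],\qquad \lambda=\frac{D-K}K,$$
$$\alpha=\frac{\eta\gamma D}K,\qquad \varepsilon=\frac{\eta\gamma\|V^*\|_F^2}{K^2(D-K)},\qquad N=\frac\lambda\varepsilon=\frac{K(D-K)^2}{\eta\gamma\|V^*\|_F^2}.$$
The hypotheses of Theorem 3.1 are used only through
$$\lambda\ge1,\qquad 0<(1+\lambda)\varepsilon\le\alpha\le\tfrac12. \tag{A.1}$$
In particular $\varepsilon\le1/4$ and $N\ge4$. The variables are functions of a scale $c$ and a gap $z\ge0$.

| Symbol | Meaning |
|---|---|
| $q=e^{-z}$ | Ratio of a non-target score to a target score |
| $u=\lambda q$ | Ratio of the non-target mass to the target mass |
| $\mu=1/(1+u)$, $\ \delta=u\mu=1-\mu$ | Target mass and non-target mass |
| $\theta=\arctan\sqrt{uq}$ | Angle between corresponding columns of $S$ and $S^*$ |
| $g=1-\beta\theta$, $\ A=g+\beta\sin\theta\cos\theta$ | Activation coefficients, both $1$ for the identity |
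| $r=A-c\mu$ | Residual on the targets |

Note that $\mu\ge1/(1+\lambda)$, that $\theta\in(0,\pi/2)$ decreases with $z$, and that $dA/d\theta=-2\beta\sin^2\theta$. Therefore
$$\varepsilon\le\alpha\mu,\qquad \tfrac12\le g\le A\le1,\qquad A\text{ is non-decreasing in }z. \tag{A.2}$$

## B Additional related works

**Optimization of transformers.** Three ideas used below come from Wang et al. (2024) and were adapted to the present teachers by Zhang et al. (2026). They are the reduction to scalars, the reading of the value update as relaxation toward an equilibrium, and the use of a ceiling on $c$ to keep $z$ increasing. Their ceilings are multiples of the equilibrium and are singular at initialization. Our additions are the ceiling $c\le A/\mu$, whose invariance takes one computation, and the two potentials. Varre et al. (2026) use other potentials to study gradient flow for a value matrix multiplied by a softmax vector.

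**Teacher-student learning and balancedness.** Lemma E.1 is the gradient form of the arc-cosine kernel of Cho and Saul (2009); see Tian (2017) and Brutzkus and Globerson (2017). The potential in Lemma D.4 is modeled on the balancedness laws for homogeneous networks (Du et al., 2018). Here it is not conserved, and we use only a one-sided bound on its increment.

## C Comparison with Zhang et al. (2026)

**The powers of $D$.** The need for a correction can be seen without our proof. At $T=\lceil T^*\rceil$, the first published lower bound gives $\|S^{(T)}-S^*\|_F=\Omega(D^{3/2}/\sqrt K)$. But any two column-stochastic $D\times D$ matrices are within Frobenius distance $\sqrt{2D}$. For fixed $K$ and large $D$, this is a contradiction.

The discrepancy arises in the last lemma of their Appendix D. The target score there is $p=1/(K+(D-K)e^{-z})$, where $z=(C_2+C_3)/\sqrt D$ in their notation. The proof substitutes $(1-Kp)/p=e^{-z}$, whereas the definition gives $(1-Kp)/p=(D-K)e^{-z}$. Restoring the factor $D-K$ turns their rates into ours.

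**The scale of $V^*$.** The published statement does not repeat the normalization made in its proof, but some restriction is needed. Fix $M,K,D,\eta$ and let $\|V^*\|_F\to\infty$. Eventually $T^*\le1$, and the first step, computed in Lemma D.1, gives $\|W_V^{(1)}-V^*\|_F\ge\|V^*\|_F/2\to\infty$. This would violate the second conclusion of either theorem, whose right side does not involve $V^*$.

## D Proof of Theorem 3.1

We say that the parameters *have coordinates $(c,z)$* if $W_V=cV^*$ and, for every $i$, the $i$-th column of the logit matrix $L=P^\top W_{KQ}P/\sqrt D$ equals $z\mathbf 1_{G^i}$ plus a constant vector. The $i$-th column of $S$ is then
$$s_i=\frac\mu K\big(\mathbf 1_{G^i}+q\mathbf 1_{\bar G^i}\big).$$
It makes the angle $\theta$ with $s_i^*$, and $\|s_i\|\cos\theta=\mu\|s_i^*\|$.

### D.1 Gradient descent updating rules

**Lemma D.1.** *After the first step, the parameters have coordinates $(c_1,0)$ with $0<c_1\le1/2$. If they have coordinates $(c,z)$ with $c>0$ and $z\ge0$, then one step later they have coordinates $(c+\Delta c,z+\Delta z)$, where*
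$$\Delta c=\alpha\mu\big[(1+uq)r-guq\big], \tag{D.1}$$
$$\Delta z=\varepsilon c\mu\delta R,\qquad R=(1-q)r+qg. \tag{D.2}$$

*Proof.* The noise is centered and independent of $X$, so it does not affect the gradients. Rows with $v_m^*=0$ stay zero and contribute nothing. Let $w_m^\top$ be the $m$-th row of $W_V$. The $(m,i)$ outputs of teacher and student are $\sigma(\langle a,X\rangle)$ and $\sigma(\langle b,X\rangle)$, with $a=v_m^*s_i^{*\top}$ and $b=w_ms_i^\top$.

At initialization the gradient in $W_{KQ}$ vanishes, because $W_V=0$. The odd part of $\sigma(y)$ is $\frac{1+\kappa}2y$, so $\mathbb E[\sigma(\langle a,X\rangle)X]=\frac{1+\kappa}2a$. Since $\langle s_i^*,s_i\rangle=1/D$, summing over $i$ gives $c_1=\eta\sigma'(0)(1+\kappa)/2\in(0,1/2]$.

Now let $c>0$, so that $a$ and $b$ make the angle $\theta$. By Lemma E.1, the negative gradient in $b$ of the $(m,i)$ term of the loss is $\gamma v_m^*h_i^\top$, where
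$$h_i=gs_i^*+(\beta\sin\theta\cos\theta-c\mu)\frac{s_i}\mu=\frac1K\big[r\mathbf 1_{G^i}+(r-g)q\mathbf 1_{\bar G^i}\big].$$
By the chain rule,
$$-\nabla_{w_m}\mathcal L=\gamma\sum_i\langle h_i,s_i\rangle v_m^*,\qquad -\nabla_{s_i}\mathcal L=\gamma c\|V^*\|_F^2h_i .$$
As $\langle h_i,s_i\rangle=\frac\mu K[r+(r-g)uq]$, the first identity gives (D.1).

Since $P$ is orthogonal, $\Delta L=-(\eta/D)\nabla_L\mathcal L$. The softmax Jacobian then gives
$$\Delta L_{ji}=\frac{\eta\gamma c\|V^*\|_F^2}D\cdot(s_i)_j\big[(h_i)_j-\langle h_i,s_i\rangle\big].$$
The two values taken by $h_i$ differ by $R/K$, and $\langle h_i,s_i\rangle$ is their average with weights $\mu$ and $\delta$. So the expression after the dot equals $\mu\delta R/K^2$ for $j\in G^i$ and $-\mu\delta R/(K(D-K))$ otherwise. The form of $L$ is preserved, and subtracting the two values gives (D.2). ∎

Zhang et al. (2026) apply their scalar recursion at $c=z=0$ as well. By (D.1), that convention also gives $z_1=0$ and $0<c_1\le\alpha\le1/2$, which is all we use about the first step.

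Next we rewrite (D.1) as a relaxation. Put
$$\omega=\alpha\mu^2(1+uq),\qquad \varphi(u)=\frac{1+u}{1+u^2/\lambda}=\frac{1+u}{1+uq}\ge1 .$$
We have $\omega=\alpha K\|s_i\|^2$, and $s_i$ is a probability vector with entries at most $1/K$. Hence $\varepsilon\le\alpha K/D\le\omega\le1/2$. Because $uq=\tan^2\theta$, we also have $(1+uq)A-guq=1+\beta(\tan\theta-\theta)\ge1$. Substituting $r=A-c\mu$ in (D.1) therefore yields
$$c^+\ge(1-\omega)c+\alpha\mu=(1-\omega)c+\omega\varphi(u). \tag{D.3}$$

**Lemma D.2.** *For all $t\ge1$, the parameters have coordinates $(c_t,z_t)$ with $c_t>0$, $z_t\ge0$ and $r_t\ge0$. Moreover $c_t\mu_t\le1$ and $0\le\Delta z_t\le\varepsilon$.*

*Proof.* At $t=1$ we have $c\mu\le1/2\le A$, so the three sign conditions hold. Assume them at some step. Then $c\mu\le A\le1$ and $0\le R\le\min\{1,r+qg\}$, so
$$0\le\Delta z\le\varepsilon\min\{1,r+qg\}.$$
Thus $z^+\ge0$, and $c^+>0$ by (D.3). By (A.2), $A\le A^+$ and $A\le1$. Also $u^+=ue^{-\Delta z}\ge u-u\Delta z$. Therefore
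$$\frac{r^+}{\mu^+}=A^+(1+u^+)-c^+\ \ge\ \frac r\mu-u\Delta z-\Delta c\ \ge\ (1-\varepsilon\delta-\omega)\frac r\mu+(\alpha\mu-\varepsilon)guq .$$
Both terms are non-negative, since $\varepsilon+\omega\le1$ and $\varepsilon\le\alpha\mu$. ∎

We record one consequence. Suppose that $1\le t_0\le T$ and that $\varphi(u_t)\ge B>0$ for $t_0\le t<T$. By (D.3), each of these steps multiplies $\max\{B-c_t,0\}$ by at most $1-\varepsilon$. Since $c_{t_0}>0$, we get
$$c_T\ge B\big(1-e^{-\varepsilon(T-t_0)}\big). \tag{D.4}$$

### D.2 Convergence through two potentials

**Lemma D.3.** *If $T\ge3600N$, then $u_T\le15\sqrt{N/T}\le1/4$.*

*Proof.* Let $\Psi=\delta^{-2}-q\ge0$. Both $\delta^{-2}$ and $-q$ increase with $z$, hence with time. We claim that $\Delta\Psi\ge1/(64N)$ at every step $t\ge N$. At such a step, (D.4) with $B=t_0=1$ gives $c\ge1-e^{-3/4}>1/2$.

Suppose first that $c\mu\ge1/4$. Since $R\ge qg\ge q/2$, we have $\Delta z\ge\varepsilon\delta q/8$. The function $\delta^{-2}=(1+e^z/\lambda)^2$ is convex in $z$, with derivative $2/(\lambda q\delta)$. It therefore gains at least $\varepsilon/(4\lambda)=1/(4N)$.

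Suppose instead that $c\mu<1/4$. Then $r\ge1/4$, so $R\ge1/4$. Also $\mu<1/2$, so $\delta>1/2$. Thus $\Delta z\ge\varepsilon\mu/16$. Since $\Delta z\le1$,
$$q-q^+\ge\frac{q\Delta z}2\ge\frac{\varepsilon q\mu}{32}=\frac\delta{32N}\ge\frac1{64N}.$$

This proves the claim, and summing gives
$$\delta_T^{-2}\ge\Psi_T\ge\frac{T-\lceil N\rceil}{64N}\ge\frac T{144N}.$$
Hence $\delta_T\le12\sqrt{N/T}\le1/5$, and $u_T=\delta_T/(1-\delta_T)\le\frac54\delta_T$. ∎

**Lemma D.4.** *If $T\ge3600N$, then $u_T\ge\frac17\sqrt{N/T}$.*

*Proof.* Let $\zeta=z-\frac\varepsilon{2\alpha}c^2$. From $\Delta(c^2)\ge2c\Delta c$, (D.1) and (D.2),
$$\Delta\zeta\le\varepsilon c\mu\Big[\big(\delta(1-q)-1-uq\big)r+(\delta+u)qg\Big]\le2\varepsilon uq=2\varepsilon\lambda e^{-2z}.$$
Here we dropped the term in $r\ge0$, whose coefficient is negative, and used $c\mu\le1$, $g\le1$ and $\delta\le u$.

By (A.1), $y=4\varepsilon\lambda e^{-2z}$ lies in $[0,2]$, where $e^y\le1+4y$. Since $\zeta\le z$,
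$$e^{2\zeta^+}\le e^{2\zeta}(1+4y)\le e^{2\zeta}+16\varepsilon\lambda .$$
As $\zeta_1\le0$ and $\varepsilon\lambda T\ge1$, it follows that $e^{2\zeta_T}\le17\varepsilon\lambda T$.

Lemmas D.2 and D.3 give $c_T\le1+u_T\le5/4$, and $\varepsilon/\alpha\le1/2$ by (A.1). So $2(z_T-\zeta_T)\le1$, and $e^{2z_T}\le17e\,\varepsilon\lambda T\le49\varepsilon\lambda T$. Therefore $u_T^2=\lambda^2e^{-2z_T}\ge N/(49T)$. ∎

**Lemma D.5.** *If $T\ge10^4N$, then $1-2u_Tq_T\le c_T\mu_T\le1$.*

*Proof.* The upper bound is part of Lemma D.2. Let $t_0=\lfloor T/2\rfloor\ge3600N$. For $t_0\le t<T$ we have $u_T\le u_t\le1/4$. The derivative $\varphi'(u)$ has the sign of $\lambda-2u-u^2$, so $\varphi$ increases on $[0,1/4]$. Thus (D.4) applies with $B=\varphi(u_T)$ and gives
$$c_T\mu_T\ge\frac{1-e^{-\varepsilon T/2}}{1+u_Tq_T}\ge1-u_Tq_T-e^{-\varepsilon T/2}.$$
Finally, $\varepsilon T\ge10^4$, so Lemma D.4 yields
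$$e^{-\varepsilon T/2}\le\frac8{(\varepsilon T)^2}\le\frac1{49\varepsilon T}\le\frac{u_T^2}\lambda=u_Tq_T. \qquad ∎$$

*Proof of Theorem 3.1.* Take $T^*=10^4N$. This has the stated order, because $D/2\le D-K\le D$ and $1/2\le\gamma\le1$. Fix $T\ge T^*$ and drop the index $T$. By Lemmas D.3 and D.4,
$$q\le u\le\frac14,\qquad u^2=\Theta\Big(\frac NT\Big)=\Theta\bigg(\frac{KD^2}{\eta\|V^*\|_F^2T}\bigg). \tag{D.5}$$

For the attention scores,
$$\|S-S^*\|_F^2=D\delta^2\Big(\frac1K+\frac1{D-K}\Big)=\Theta\Big(\frac{Du^2}K\Big).$$
With (D.5), this is the first conclusion.

For the value matrix, multiply the bounds of Lemma D.5 by $1+u$ to get
$$u\ge c-1\ge u\big(1-2q(1+u)\big)\ge\tfrac38u .$$
Hence $\|W_V-V^*\|_F=\Theta(u\|V^*\|_F)$, which is the second conclusion.

For the loss, let $H=W_VXS$ and $H^*=V^*XS^*$, so that $\mathcal L-\mathcal L_{\rm opt}=\frac12\mathbb E\|\sigma(H)-\sigma(H^*)\|_F^2$. We have
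$$(1+\kappa)(H-H^*)=\big[\sigma(H)-\sigma(H^*)\big]-\big[\sigma(-H)-\sigma(-H^*)\big],$$
and the two brackets have the same law, because $X$ and $-X$ do. The triangle inequality in $L^2$ and the fact that $\sigma$ is $1$-Lipschitz now give
$$\tfrac18\,\mathbb E\|H-H^*\|_F^2\le\mathcal L-\mathcal L_{\rm opt}\le\tfrac12\,\mathbb E\|H-H^*\|_F^2 .$$
Since $H-H^*=V^*X(cS-S^*)$,
$$\mathbb E\|H-H^*\|_F^2=\|V^*\|_F^2\,\|cS-S^*\|_F^2=\frac{D\|V^*\|_F^2}K\big[(1-c\mu)^2+(c\mu)^2uq\big].$$
By Lemma D.5 and $uq\le1/16$, the last bracket lies between $\frac34uq$ and $\frac54uq$. As $uq=Ku^2/(D-K)$, the excess loss is $\Theta(u^2\|V^*\|_F^2)$. With (D.5), this is the third conclusion. ∎

## E Technical lemma

The following identity is classical (see Appendix B). We prove it to keep the paper self-contained.

**Lemma E.1.** *Let $x$ be a standard Gaussian vector, and let $a,b$ be non-zero vectors at angle $\theta\in[0,\pi/2]$. Then*
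$$\mathbb E\Big[\big(\sigma(\langle a,x\rangle)-\sigma(\langle b,x\rangle)\big)\sigma'(\langle b,x\rangle)\,x\Big]=\gamma\Big[(1-\beta\theta)a+\beta\sin\theta\,\frac{\|a\|}{\|b\|}b-b\Big].$$

*Proof.* Let $\chi_a$ and $\chi_b$ be the indicators of $\langle a,x\rangle>0$ and $\langle b,x\rangle>0$, and put $J=\mathbb E[\chi_a\chi_b\langle a,x\rangle x]$. By independence, $J$ lies in the span of $a$ and $b$. Choose coordinates in which $a=\|a\|(1,0)$ and $b=\|b\|(\cos\theta,\sin\theta)$. Integration in polar coordinates gives
$$J=\frac{\|a\|}\pi\int_{\theta-\pi/2}^{\pi/2}\cos\psi\,(\cos\psi,\sin\psi)\,d\psi=\frac1{2\pi}\Big[(\pi-\theta)a+\sin\theta\,\frac{\|a\|}{\|b\|}b\Big].$$
The symmetry $x\mapsto-x$ gives $\mathbb E[\chi_a\langle a,x\rangle x]=\mathbb E[\chi_b\langle a,x\rangle x]=a/2$. For $y\ne0$ we have $\sigma(y)=y\sigma'(y)$ and $\sigma'(y)=\kappa+(1-\kappa)\mathbf 1\{y>0\}$. Expanding the product,
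$$\mathbb E\big[\sigma(\langle a,x\rangle)\sigma'(\langle b,x\rangle)x\big]=\kappa a+(1-\kappa)^2J=\gamma\Big[(1-\beta\theta)a+\beta\sin\theta\,\frac{\|a\|}{\|b\|}b\Big].$$
For $a=b$ this equals $\gamma b$. Subtracting the two identities proves the lemma. ∎
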